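# Beyond Bimodality: Any Number of Control Modes in Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node of a directed network is redundant if it belongs to no minimum set of driver nodes. In dense random networks the fraction $n_{\rm r}$ of such nodes has been found to take one of two values, the centralized and the distributed control mode. Here we ask how many modes an ensemble can have. We study the directed configuration model whose degree distributions have exponential tails and give positive weight to every degree except possibly 1. We prove that the limit of $n_{\rm r}$ is set by the position of the maximum of an explicit Gaussian process. At every mean degree, and with identical in- and out-degree distributions, every finite number of modes occurs. A logarithmic degree distribution has a continuum of modes. For suitable degree sequences converging to this one distribution, the random wiring produces any prescribed limit law on $[0,1-n_{\rm c}]$, where $n_{\rm c}$ is the fraction of nodes without incoming links.

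&nbsp;

The minimum driver node sets of a directed network are the sets of nodes left unmatched by its maximum matchings [1]. Jia, Liu, Csóka, Pósfai, Slotine and Barabási called a node redundant if it lies in none of these sets [2]. They observed that dense networks with the same degree distribution split into two groups, one with small $n_{\rm r}$ and one with large $n_{\rm r}$, and proposed that this bimodality is shared by all dense networks. It was later tied to core percolation [3]. The closest rigorous result is a two-point law for the fraction of frozen variables of a sparse binary matrix with independent entries [4]. For Erdős–Rényi graphs the matching number satisfies a central limit theorem [5], and a maximum of two Gaussians was predicted for the rank in the bipartite case [6]. For general degree distributions, the leading order of the number $N_{\rm D}$ of driver nodes is given by a variational formula [7]. When that formula has several maximizers, it does not tell us which one a network follows.

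Here we solve this selection problem, and use the solution to ask why there should be only two modes. We find that an ensemble can have one mode, three modes, any other finite number, or a continuum. Moreover, the limiting degree distribution may leave the law of $n_{\rm r}$ completely undetermined.

## Results

**Candidate modes.** We consider networks with $N$ nodes and $L=\lfloor cN\rfloor$ links. Given the degrees, in-stubs are paired with out-stubs uniformly at random, and loops and multiple links are kept. We call a degree distribution *admissible* if it has an exponential tail and $P(k)>0$ for all $k\ne1$. The value of $P(1)$ is unrestricted.

Let $P_{\rm in}$ and $P_{\rm out}$ be admissible with mean $c$. Denote their generating functions by $G_{\rm in},G_{\rm out}$, and put $H=G'/c$ and $\bar y=1-y$. The self-consistency equation of Ref. [2], with $y=\theta_{\rm out}$, reads

$$\bar z=H_{\rm in}(y),\qquad \bar y=H_{\rm out}(z).\tag{1}$$

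Its solutions are the critical points of

$$F(y,z)=G_{\rm in}(y)+G_{\rm out}(z)+c\,\bar y\bar z .$$

Let $F^*$ be the largest value of $F$ at a solution, so that $N_{\rm D}/N\to F^*-1$ [7]. Let $\mathcal M$ be the set of $y$ whose solution attains $F^*$. By analyticity, $\mathcal M$ is either finite or all of $[0,1]$.

We treat two ways of choosing the degrees.

*Prescribed degrees:* The sequences are deterministic, with largest degree at most $\log^2N$ and bounded third moments. On each side, the empirical generating function $G^N$ satisfies $\sqrt N(G^N-G)\to\psi$ in $C^1[0,1]$ for some function $\psi$.

*Random degrees:* The in- and out-degrees are drawn independently from $P_{\rm in}$ and $P_{\rm out}$, conditioned on both sums being $L$. On each side we then put $\psi(y)=\sum_k\xi_ky^k$. Here the $\xi_k$ are independent centered Gaussians with variances $P(k)$, conditioned on $\sum\xi_k=\sum k\xi_k=0$.

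**Selecting the mode.** Let $Z_0$ be the continuous centered Gaussian process on $\mathcal M$ whose covariance, for $y\le y'$, is

$$K(y,y')=G_{\rm in}(y)-G_{\rm in}(yy')+G_{\rm out}(z')-G_{\rm out}(zz')-c\,\bar z\bar y'(y+\bar yz'),\tag{2}$$

with $z,z'$ given by (1). It describes the noise of the wiring. Define

$$Z(y)=Z_0(y)+\psi_{\rm in}(y)+\psi_{\rm out}(z),$$

where the three terms are independent.

**Theorem 1.** *Let $P_{\rm in},P_{\rm out}$ be admissible. With random degrees, $Z$ has almost surely a unique maximizer $Y$, the law of $Y$ has support $\mathcal M$, and*

$$n_{\rm r}\to1-G_{\rm in}(Y)\quad\text{in distribution}.\tag{3}$$

*With prescribed degrees, (3) holds whenever the maximizer of $Z$ is almost surely unique.*

The control modes of an ensemble with random degrees thus correspond exactly to the points of $\mathcal M$. If $P_{\rm in}=P_{\rm out}$, the law of $Z$ is invariant under $y\leftrightarrow z$. When $\mathcal M$ has two points, each therefore has probability $1/2$, as observed in Ref. [2]. However, this symmetry does not limit the size of $\mathcal M$.

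**Theorem 2.** *For every $c>0$ and every integer $n\ge1$ there is an admissible $P$ of mean $c$, with all $P(k)>0$, that has the following property. With random degrees and $P_{\rm in}=P_{\rm out}=P$, the limit law of $n_{\rm r}$ consists of exactly $n$ atoms.*

**A continuum of modes.** For $p,t\in(0,1)$, consider the logarithmic distribution

$$P(0)=p,\qquad P(1)=0,\qquad P(k)\propto t^k/k\quad(k\ge2).\tag{4}$$

Its mean $c$ can be any positive number, and its excess degrees are geometric, with $H(y)=(1-t)y/(1-ty)$. Martin and Stasiński noted, in a study of games on trees, that $1-H$ is then an involution [8]. Hence every $y$ solves (1), and $F$ is constant on the solutions. Writing $1-t=e^{-2T}$, we can parametrize them by

$$y(s)=\frac{e^T-e^{-s}}{2\sinh T},\qquad z(s)=y(-s),\qquad -T\le s\le T .$$

Let $U$ be the Ornstein–Uhlenbeck bridge on $[-T,T]$, with covariance $\sinh(T+s)\sinh(T-s')/\sinh2T$ for $s\le s'$.

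**Theorem 3.** *With random degrees and $P_{\rm in}=P_{\rm out}$ given by (4), $n_{\rm r}\to1-G(y(S))$ in distribution. Here $S$ maximizes $s\mapsto\int_{-T}^sU$, after the law of $U$ is reweighted in proportion to*

$$\exp\Big[-\frac{c}{8p\sinh^2T}\Big(\int_{-T}^TU\Big)^2\Big].$$

*The limit law has no atoms, and its support is $[0,1-p]$.*

As $t\to0$ with $p$ fixed, the weight tends to one, and $y(S)$ tends to the position of the maximum of an integrated Brownian bridge on $[0,1]$. Majumdar, Rosso and Zoia computed the law of that position to be ${\rm Beta}(\frac14,\frac14)$ [9].

**Prescribing the law.** Nodes without incoming links are never redundant, so $n_{\rm r}\le1-n_{\rm c}$. For the distribution (4), nothing else constrains the limit.

**Theorem 4.** *Fix $p,t\in(0,1)$, and let $\mu$ be any probability measure on $[0,1-p]$. There are deterministic in- and out-degree sequences, whose empirical distributions both converge to (4), for which the law of $n_{\rm r}$ converges to $\mu$.*

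## Discussion

Within the ensembles studied here, the number of control modes is the number of global maximizers of a variational problem. The choice among them is made by fluctuations of order $\sqrt N$. Neither the mean degree nor the symmetry between in- and out-degrees restricts this number. Our examples are tuned, since several modes require an exact tie in $F$, whereas symmetry supplies a tie between two mirror-image modes automatically. The proofs do not cover power-law tails or correlations between the degrees of linked nodes.

The proof borrows several ideas. Wiring one link at a time is a form of the interpolation method [10,11]. Lemma 1 is a pinning argument of the kind used for sparse matrices [12], and Lemma 2 is inspired by the Hamilton–Jacobi approach to mean-field models [13]. Lemma 4 combines a forward and a backward martingale, in the spirit of Ref. [14].

## Methods

We work with prescribed degrees until stated otherwise. Throughout, $\ell=\log^2N$, and $C$ denotes constants independent of $N$. Lemmas 1–4 do not require the two sides to have exactly $N$ vertices. We normalize $G^N$ by $N$ in all cases.

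**Redundant nodes and independent sets.** Represent the network as a bipartite graph of in- and out-vertices, and let $\alpha$ be its independence number. By König's theorem, $N_{\rm D}=\alpha-N$. Call a vertex *forced* if deleting it lowers $\alpha$. The same theorem shows that a node is redundant exactly when its in-vertex is not forced.

Given two independent sets, take their union on one side and their intersection on the other. The two ways of doing so give independent sets with the same total size as the original two. This lattice property [15] has two consequences.

(i) For either side, some maximum independent set contains only the forced vertices of that side.

(ii) The independence number of an induced subgraph is supermodular in the in-vertices present and the out-vertices absent. Hence deleting in-vertices or adding out-vertices can only make in-vertices unforced and out-vertices forced.

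**Wiring one link at a time.** Starting with no links, we repeatedly join a uniform free in-stub to a uniform free out-stub. Let $\mathcal G_m$ be the graph when $m$ stubs remain free on each side.

Give every stub an independent uniform label in $[0,1]$. An in-stub is *open* ($\omega=1$) if its label is at most $y$, and an out-stub is open if its label is at most $z$. Otherwise the stub is *closed* ($\omega=0$). Let $f_m$ be the independence number of $\mathcal G_m$ after deleting every vertex that has a closed free stub. We write $\langle\cdot\rangle$ for the average over labels.

For a free in-stub $b$, let $X_b\in\{0,1\}$ be the increase of $f_m$ when $b$ changes from closed to open. Define $W_a$ in the same way for a free out-stub $a$. By (ii), opening in-stubs or closing out-stubs can only increase the $X_b$ and decrease the $W_a$.

Joining $b$ to $a$ gives the larger of the two values of $f_m$ in which exactly one of $a,b$ is open. Put $\phi_m=f_m+m\bar y\bar z$. Checking the four values of $(\omega_a,\omega_b)$ yields

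$$\phi_{m-1}-\phi_m=(X_b-\bar z)(\bar y-W_a)-(\omega_b-y)X_b-(\omega_a-z)W_a.\tag{5}$$

The last two terms have label average zero.

Let $\lambda,\rho$ be the empirical versions of $H_{\rm in},H_{\rm out}$. From now on $z$ is the function of $y$ defined by

$$y+\lambda(y)+z+\rho(z)=2 .$$

Its domain is an interval $J=[0,y_1]$, with $z=0$ at $y_1$. Its slope is $-w$, where $1/C\le w\le C$.

Let $X,W$ be the means of $X_b,W_a$ over the free stubs, and put

$$u=X-\bar z,\qquad v=\bar y-W,\qquad \Phi_m(y)=\langle\phi_m\rangle,\qquad \Psi_m=\max_J\Phi_m .$$

Then $\Phi_0\equiv\alpha$. Equation (5) and differentiation of the product measure give

$$\Phi_m=\Phi_L+M_m+\sum_{j>m}\langle u_jv_j\rangle,\qquad \Phi_m'=m\langle u+wv\rangle,\tag{6}$$

where $M_m(y)$ is a martingale with bounded increments as $m$ decreases.

Finally, put

$$r(y)=\lambda(y)-\bar z=\bar y-\rho(z),\qquad \gamma(y)=(\Psi_L-\Phi_L(y))/L .$$

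We have $\Phi_L'=L(1+w)r$, $r'=(\lambda'\rho'-1)/(1+\rho')$ and $r(0)\ge0\ge r(y_1)$. Move from $y$ in the direction of the sign of $r(y)$, or in either available direction if $r(y)=0$. We cannot reach an endpoint while the sign of $r$ agrees with the direction of motion. Since $r'$ and $r''$ are bounded, $\Phi_L/L$ gains at least $r(y)^2/C$, and at least $r'(y)^3/C$ if $r'(y)>0$. Therefore

$$|r|\le C\gamma^{1/2},\qquad \lambda'(y)\rho'(z)\le1+C\gamma^{1/3}.\tag{7}$$

**Self-consistency in a finite network.** Put $\theta=1-m/L$ and

$$e=|X-\lambda(y+\theta v)|+|W-\rho(z-\theta u)| .$$

**Lemma 1.** *For $m\ge1$, $\ \mathbb E\int_J\langle e^2\rangle\,dy\le C\ell^4/m$.*

*Proof.* By symmetry we treat the first term. For a free in-stub $b$, let $j_b$ be the number of wired stubs at its vertex, and let $\sigma_b$ indicate that the other free stubs there are open. Put

$$\eta_b=X_b-\sigma_b(1-W)^{j_b},\qquad \hat\lambda(x)=m^{-1}\sum_b\sigma_bx^{j_b}.$$

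The mean square of $X-\hat\lambda(1-W)$ equals $\mathbb E\langle\eta_b\eta_{b'}\rangle$ for independent uniform $b,b'$. These stubs lie at distinct vertices $i,i'$, except with probability at most $\ell/m$.

Remove $i$ and $i'$. This frees $j\le2\ell$ out-stubs $a_1,\dots,a_j$, whose labels were unused so far. Let $a_0$ be a uniform out-stub that was already free. Denote quantities in the reduced graph by a star. Condition on that graph, on $b,b'$, on the labels, and on which stubs of $i,i'$ were wired. Then $(a_0,\dots,a_j)$ is a uniform sequence of distinct free out-stubs.

Call a stub $a$ of this sequence *unstable* if $W^*_a$ changes when the other $j$ are switched from all open to all closed. Switch them one at a time. Given the rest of the sequence, the stub being switched is uniform among $m$ stubs. It therefore changes $W_a^*$ with probability $m^{-1}\partial_z\langle W^*_a\rangle$, where the rest of the sequence is held in its assigned states. Since $\langle W_a^*\rangle$ decreases in $y$ and increases in $z$, we have $\int_Jw\,\partial_z\langle W^*_a\rangle\,dy\le1$. So the probability that $a$ is unstable integrates to at most $C\ell/m$.

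By (i), $X_b=1$ exactly when $\sigma_b=1$ and no surviving neighbor of $i$ is forced once $i$ is deleted. By (ii), the indicator that such a neighbor is forced lies between the two extreme values of the corresponding $W_a^*$. Likewise, $W_{a_0}$ lies between the extreme values of $W^*_{a_0}$. Hence we may replace $\eta_b$ by

$$\sigma_b\Big[\prod_{a\text{ wired to }i}(1-W^*_a)-(1-W^*)^{j_b}\Big],$$

and similarly $\eta_{b'}$, with an integrated error of at most $C\ell^2/m$. The product of the two replacements would have conditional mean zero if the stubs were sampled with replacement. Its actual conditional mean is therefore $O(\ell^2/m)$.

It remains to estimate $\hat\lambda$. Consider an idealized uniform in-stub, whose siblings are independently wired with probability $\theta$ and otherwise open with probability $y$. The pairs $(\sigma_b,j_b)$ and $(\sigma_{b'},j_{b'})$ are jointly within total variation distance $C\ell^2/m$ of two independent idealized pairs. So each coefficient of $\hat\lambda(x)-\lambda((1-\theta)y+\theta x)$ has mean square at most $C\ell^2/m$. There are at most $\ell$ coefficients, and setting $x=1-W$ finishes the proof. ∎

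The mean value theorem now gives

$$u=r+A_1v+e_1,\qquad v=r+A_2u+e_2,\qquad |e_1|+|e_2|=e.\tag{8}$$

Here $A_1=\theta\lambda'$ and $A_2=\theta\rho'$, evaluated at intermediate points, lie in $[0,C]$. If $uv\le0$, subtracting the two equations gives $|u|+|v|\le e$. In all cases, therefore,

$$uv\ge-e^2 .\tag{9}$$

**Bounding the drift from above.**

**Lemma 2.** *For every $m\ge1$, every $\mathcal G_m$ and every $y\in J$, with label probability at least $1-N^{-3}$,*

$$m\,uv\le\Psi_m-\Phi_m(y)+\sqrt m\,\ell .$$

*Proof.* Take another point $(y+h,z-k)$ of the curve, so that $h$ and $k$ have the same sign. Let $E$ be the event $m(hX-kW)\ge x$, and let $\beta=m^{-1/2}$. Let $\Theta(\tau)$ be the average of $e^{\beta f_m}1_E$ at the parameters $(y+\tau h,z-\tau k)$.

Flipping a stub in the direction of this motion cannot decrease $1_E$. Suppose the flip changes $f_m$ by $\delta\in\{0,\pm1\}$. It then changes $e^{\beta f_m}1_E$ by at least $(\beta\delta-\beta^2)e^{\beta f_m}1_E$, where the last expression may be evaluated in either state of the stub. Summing over stubs gives $\Theta'\ge(\beta x-2)\Theta$.

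Let $D$ be the change of $\langle f_m\rangle$ between the two points. The bounded differences inequality gives $\langle e^{\pm\beta(f_m-\langle f_m\rangle)}\rangle\le C$ at both of them. By Cauchy–Schwarz, at $(y,z)$,

$$\langle1_E\rangle^2\le\Theta(0)\langle e^{-\beta f_m}\rangle\le Ce^{-\beta(x-D)} .$$

Take $x=D+\frac12\sqrt m\,\ell$ and use a union bound over a grid of mesh $N^{-2}$. With the stated probability, for all $y+h\in J$,

$$\Phi_m(y+h)-\Phi_m(y)\ge m(hu+kv-hk)-\sqrt m\,\ell .$$

If $u,v>0$, we can choose $k=u$, since $z-u=1-X\ge0$. If $u,v<0$, we can choose $h=v$, since $y+v=1-W\ge0$. In both cases $hu+kv-hk=uv$. If $uv\le0$, the claim is trivial. ∎

**Locating the maximum.** Put $\epsilon=N^{-0.01}$ and $m_0=\lceil\epsilon L\rceil$, and let $y^\circ$ be the smallest maximizer of $\Phi_{m_0}$. Define the deterministic sets

$$\mathcal C=\{y:\gamma(y)\le N^{-0.45},\ |r(y)|\le N^{-0.3}\},\qquad I_y=\{x\in J:|x-y|\le N^{-0.3}\}.$$

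**Lemma 3.** *The following hold on an event $\Omega$ of probability $1-o(1)$.*

*(a) For every $y\in\mathcal C$, both $\Phi_L$ and $\Phi_{m_0}$ vary by $O(N^{0.4})$ on $I_y$, and the mean of $\sum_{m>m_0}\langle u^2+v^2\rangle$ over $I_y$ is $O(N^{0.42})$.*

*(b) $y^\circ\in\mathcal C$ and $\alpha=\Phi_{m_0}(y^\circ)+o(\sqrt N)$.*

*Proof.* Let $\Omega$ be the event that

- $|M_m(y)-M_n(y)|\le\sqrt n\,\ell$ for all $y$ and all $m\le n$;
- $\sum_m\int_J\langle e^2\rangle\le\ell^5$;
- $\int_J\langle e^2\rangle\le\ell^5/m_0$ at $m=m_0$.

It has probability $1-o(1)$, by Azuma's inequality on a grid of mesh $N^{-3}$ and by Lemma 1. We work on $\Omega$.

*Step 1: rough bounds.* Suppose $\Psi_j\le\Psi$ for $1\le m\le j\le n$, and put $g_j=\Psi-\Phi_j(y)$. By (6) and Lemma 2,

$$g_j\le g_m+C\sqrt n\,\ell+\sum_{i=m+1}^jg_i/i .$$

The right side grows by a factor of at most $j/(j-1)$ at step $j$. Hence

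$$g_n\le(n/m)\,(g_m+C\sqrt n\,\ell).\tag{10}$$

Apply this with $\Psi=\max_{n/2\le j\le n}\Psi_j$, at a pair $(m,y)$ attaining that value. This gives $\Psi\le\Psi_n+C\sqrt n\,\ell$. Summing over dyadic blocks,

$$\Psi_m\le\Psi_n+C\sqrt n\,\ell\qquad(0\le m\le n).\tag{11}$$

Within $N^{-1/2}$ of any $y$ there is a point where $\sum_m\langle e^2\rangle\le\ell^5\sqrt N$. Since $|\Phi_m'|\le CN$, equations (6) and (9) give

$$\Phi_m(y)\ge\Phi_L(y)-C\ell^5\sqrt N .\tag{12}$$

Now use (10) at $y^\circ$, with $m=m_0$, $n=L$ and $\Psi=\Psi_L+C\sqrt N\ell$. Together with (12), it shows that $\gamma(y^\circ)\le N^{-0.45}$.

*Step 2: solving (8).* Let $\gamma(y)\le N^{-0.4}$ and $m\ge m_0$. By (11), (12) and Lemma 2, $uv\le CN^{-0.39}$ outside a set of label probability $N^{-3}$. Equations (7) and (8) then give $|u|+|v|\le C(N^{-0.19}+e)$, and consequently

$$A_1A_2\le(1-\epsilon)^2(1+CN^{-0.13}+Ce).$$

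If $e/\epsilon$ is below a small constant, this is at most $1-\epsilon$. Solving (8) then yields

$$u=\kappa_1r+O(e/\epsilon),\qquad v=\kappa_2r+O(e/\epsilon),\qquad1\le\kappa_1,\kappa_2\le C/\epsilon.\tag{13}$$

For larger $e$, (13) holds trivially with $\kappa_1=\kappa_2=1$.

*Step 3: part (a).* On $I_y$ we have $|r|\le CN^{-0.3}$ and $\gamma\le N^{-0.4}$. This bounds the variation of $\Phi_L$. By (6), (13) and Cauchy–Schwarz, the variation of $\Phi_{m_0}$ is at most

$$Cm_0\epsilon^{-1}\big[N^{-0.6}+(N^{-0.3}\ell^5/m_0)^{1/2}\big]=O(N^{0.4}).$$

The mean in (a) is at most $C\epsilon^{-2}(N^{0.4}+\ell^5N^{0.3})=O(N^{0.42})$.

*Step 4: part (b).* Suppose $\delta=r(y^\circ)>N^{-0.3}$. The interval of length $\delta/C$ to the right of $y^\circ$ lies in $J$. On it $r\ge\delta/2$, so $\gamma$ decreases and (13) applies. Across this interval, $\Phi_{m_0}/m_0$ increases by at least

$$\delta^2/C-C\epsilon^{-1}(\delta\ell^5/m_0)^{1/2}-CN^{-3}>0,$$

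a contradiction. The case $r(y^\circ)<-N^{-0.3}$ is symmetric, so $y^\circ\in\mathcal C$.

Equation (11) gives $\alpha\le\Psi_{m_0}+o(\sqrt N)$. For the reverse bound, choose a point of $I_{y^\circ}$ where $\sum_m\langle e^2\rangle\le\ell^5N^{0.3}$. Apply (6) and (9) there from $m_0$ down to $0$, and then use (a). ∎

**Calculating the wiring noise.** Our curve is within $O(N^{-1/2})$ of the curve defined in the same way by $H_{\rm in},H_{\rm out}$. The latter contains all solutions of (1). By the sign of $r$ at the endpoints, $F$ is maximal along it exactly on $\mathcal M$. So all limit points of $\mathcal C$ lie in $\mathcal M$. Conversely, for $y\in\mathcal M$ the point $y_N=\min(y,y_1)$ lies in $\mathcal C$. Put

$$Z_N=(\Phi_{m_0}-\Phi_L)/\sqrt N .$$

**Lemma 4.** *$Z_N$ is asymptotically equicontinuous on $\mathcal C$ in probability. For finitely many $y\in\mathcal M$, the values $Z_N(y_N)$ converge jointly in distribution to $Z_0(y)$.*

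*Proof.* At two points $y\le y'$ we have $X_b\le X_b'$ and $W_a\ge W_a'$ for all free stubs. So the mean of $|X_b-X_b'|$ is $X'-X$, and similarly for $W$. By (5), the predictable quadratic variation of the difference of the two martingales, run down to $m_0$, is at most

$$C\sum_{m>m_0}\big(|y-y'|+|z-z'|+\langle|u|+|v|+|u'|+|v'|\rangle\big).\tag{14}$$

Let $\tilde M(y)$ be the mean of $M_{m_0}$ over $I_y$. On $\Omega$, Lemma 3(a) gives $Z_N=\tilde M/\sqrt N+o(1)$ uniformly on $\mathcal C$. It also allows us to restrict attention to a maximal $N^{-0.3}$-separated subset of $\mathcal C$. For two points of that subset at distance $d$, (14) bounds the quadratic variation of $\tilde M(y)-\tilde M(y')$ by

$$V=CN(d+N^{-0.29})\le CNd^{0.9}.$$

Freedman's inequality [16] bounds the probability of a deviation $x$ with quadratic variation at most $V$ by $2\exp[-x^2/(2V+Cx)]$. Thus

$$\mathbb P\big(\Omega,\ |\tilde M(y)-\tilde M(y')|>\sqrt N\,d^{1/3}\big)\le2\exp(-d^{-1/5}/C).$$

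Dyadic chaining, with $O(2^j)$ pairs at scale $2^{-j}$, proves equicontinuity.

By Lemma 3(a) and Fubini's theorem, we may replace each $y_N$ by a deterministic point of $I_{y_N}$ at which $\sum_{m>m_0}\langle u^2+v^2\rangle=O_P(N^{0.42})$. Sum (5) at these points. Since $\phi_{m_0}-\Phi_{m_0}=O_P(\sqrt{m_0})$, we obtain

$$\sqrt N\,Z_N+R=(\phi_L-\Phi_L)+B+o_P(\sqrt N),\tag{15}$$

where

$$B=\sum_{m>m_0}\big[(X_b-\bar z)(\bar y-W_a)-uv\big],\qquad R=\sum_{m>m_0}\big[(\omega_b-y)X_b+(\omega_a-z)W_a\big].$$

We use the martingale central limit theorem [17] in the following form. Suppose a martingale has bounded increments, and its predictable covariance divided by $N$ converges in probability to a constant. Then, divided by $\sqrt N$, it is asymptotically Gaussian and independent of its initial $\sigma$-field. Below we give the limiting covariances, divided by $N$, for $y\le y'$.

*The initial term.* The quantity $\phi_L-\Phi_L$ depends only on the labels, and is a sum of independent centered indicators, one for each vertex. Its covariance is given by the first four terms of (2).

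*The forward term.* If all labels are revealed first, $B$ is a martingale as $m$ decreases. The stubs $a,b$ are independent and uniform, and $X_bX_b'=X_b$, $W_aW_a'=W_a'$. Its covariance is therefore $c\,\bar zz'\,y\bar y'$.

*The backward term.* Now reveal the whole ordered wiring first, and then the labels in order of increasing $m$. In this filtration $R$ is a martingale. The in-stubs contribute $y\bar y'$ times the sum of the conditional means of $X_b$. By the martingale law of large numbers in each direction, that sum equals

$$\sum X_b+o_P(N)=\sum X+o_P(N)=L\bar z+o_P(N).$$

The out-stubs similarly contribute $z'\bar z\,L\bar y'+o_P(N)$.

A mixed term factorizes over the labels of $a$ and $b$. It is bounded by the absolute value of the conditional mean of $(\omega'_a-z')X_b$, or of the same expression with the two points exchanged. That conditional mean is nonpositive by monotonicity. Its expectation is $\mathbb E\,m^{-1}\langle X_b\sum_a(\omega_a'-z')\rangle=O(m^{-1/2})$, so mixed terms are negligible. The covariance of $R$ is thus $c\,\bar z\bar y'(y+z')$.

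Since $Z_N$ depends only on the wiring, the two terms on the left of (15) are asymptotically independent. So are the two terms on the right. Dividing characteristic functions shows that $Z_N$ is asymptotically Gaussian, with the first two covariances added and the third subtracted. This is (2). ∎

Uniformly on $J$,

$$\Phi_L=NF(y,z)+\sqrt N\,[\psi_{\rm in}(y)+\psi_{\rm out}(z)]+o(\sqrt N).$$

On $\mathcal C$ the gradient of $F$ is $O(N^{-0.3})$. Comparing the two curves gives $F\le F^*+O(N^{-0.8})$ there, while $F=F^*+O(N^{-1})$ at the points $y_N$. Lemmas 3 and 4 now imply

$$(\alpha-NF^*)/\sqrt N\to\max_{\mathcal M}Z\quad\text{in distribution}.\tag{16}$$

Jointly with this, $y^\circ\to Y$ whenever the maximizer $Y$ is almost surely unique.

**Calculating $n_{\rm r}$ (proof of Theorem 1).** Fix $j\ge1$ with $P_{\rm in}(j)>0$, and let $\varrho_j$ be the redundant fraction among nodes of in-degree $j$. We measure it by merging vertices.

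Merging two in-vertices has the same effect on $\alpha$, and on every $f_m$, as adding an out-vertex adjacent to both and subtracting 1. By (i), $\alpha$ drops by 1 unless both vertices are redundant, in which case it is unchanged. By (ii), all other redundant vertices remain redundant.

Fix $\delta>0$ and put $k=\lfloor\delta\sqrt N\rfloor$. In the degree sequence, replace $k$ in-vertices of degree $2j$ by $2k$ of degree $j$. This is possible because $P_{\rm in}(2j)>0$. Wire this sequence, and then merge $2k$ successive uniform pairs of in-vertices of degree $j$. Let $\alpha^-,\alpha,\alpha^+$ be the independence numbers after $0,k,2k$ mergers. The middle graph has the original law. The preceding observations and Azuma's inequality give

$$\frac{\alpha-\alpha^+}{k}-o_P(1)\le1-\varrho_j^2\le\frac{\alpha^--\alpha}{k}+o_P(1).\tag{17}$$

For $\alpha^\pm$, the function $\psi_{\rm in}$ is replaced by $\psi_{\rm in}\mp\delta\chi$, where $\chi(y)=2y^j-y^{2j}$.

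We claim that the three graphs have the same wiring noise. They share the ordered pairing and the labels, and the grouping of stubs into vertices is independent of both. Merging decreases $\lambda$, and so increases $z$ at a given $y$, by $O(N^{-1/2})$. Both the merging and this change of $z$ can only decrease the $X_b$ and increase the $W_a$. Hence (14) also applies to two of the three graphs at the same $y$. The deterministic points in the proof of Lemma 4 can be chosen to suit all three graphs, and at those points (14) is $o_P(N)$. So (16) holds jointly for the three graphs with the same $Z_0$.

The two bounds in (17) therefore converge, jointly with $y^\circ$, to

$$\frac{\max Z-\max(Z-\delta\chi)}{\delta}\qquad\text{and}\qquad\frac{\max(Z+\delta\chi)-\max Z}{\delta}.$$

As $\delta\to0$, both tend to $\chi(Y)=1-(1-Y^j)^2$. Thus $\varrho_j=1-(y^\circ)^j+o_P(1)$. Summing over $j$, with $\varrho_0=0$, proves (3) for prescribed degrees.

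For random degrees, let $N_k$ count the vertices of degree $k$ on one side, and put $\xi_k^N=(N_k-NP(k))/\sqrt N$. By the multivariate local limit theorem, any finite collection of these converges to the $\xi_k$. By the one-dimensional local limit theorem, each half of the conditioned sample has bounded density with respect to an independent sample. So $\mathbb E|\xi_k^N|\le C\sqrt{P(k)}$, and convergence holds in the norm $\sum_k(1+k^3)|\xi_k|$. Also, the largest degree is at most $\ell$ with probability $1-o(1)$. Skorokhod's representation now reduces random degrees to prescribed degrees.

It remains to prove uniqueness and identify the support. Let $\mathcal P$ be the space of polynomials with $\psi(1)=\psi'(1)=\psi'(0)=0$. It is uniformly dense among the continuous functions vanishing at 1. By admissibility, it lies in the Cameron–Martin space of $\psi_{\rm in}$. In particular, ${\rm Var}(Z(y)-Z(y'))>0$ for $y\ne y'$. A continuous Gaussian process with this property, on a $\sigma$-compact metric space, almost surely has at most one maximizer [18, Lemma 2.6].

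Finally, adding an element of $\mathcal P$ to $Z$ preserves null sets. Up to a constant, such an element can approximate an arbitrarily tall and narrow peak at any $y\in\mathcal M$. So $Y$ falls in every neighborhood of $y$ with positive probability. ∎

**Constructing $n$ modes (proof of Theorem 2).** Start from (4) with mean $c$. Write $G,F,F^*$ for its quantities, and put $\zeta=1-H$. Choose an $n$-point set $A\subset(0,1)$ invariant under the involution $\zeta$, including its fixed point if $n$ is odd. Put

$$\Pi(y)=\Big(1+\bar y\sum_{x\in A}\frac2{1-x}\Big)\prod_{x\in A}(y-x)^2,\qquad G_\eta=G+\eta\,[\Pi(1)-\Pi].$$

Then $\Pi'(1)=0$ and $\Pi'(0)<0$. For small $\eta>0$, $G_\eta$ therefore generates an admissible distribution of mean $c$ with all weights positive. Its variational function is

$$F_\eta(y,z)=F(y,z)+\eta\,[2\Pi(1)-\Pi(y)-\Pi(z)].$$

The function $\Pi$ is nonnegative on $[0,1]$, and its only zeros there are double zeros at the points of $A$. So for $y\in A$, the pair $(y,\zeta(y))$ still solves (1), and it has value $F^*+2\eta\Pi(1)$.

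Any solution $(y,z)$ minimizes the convex function $F_\eta(y,\cdot)$. If $y\notin A$, its value is therefore at most $F_\eta(y,\zeta(y))<F^*+2\eta\Pi(1)$. Hence $\mathcal M=A$. Since $G_\eta$ is strictly increasing, Theorem 1 gives exactly $n$ atoms. ∎

**The logarithmic distribution (proof of Theorem 3).** Define $\hat Z$ like $Z$, but on both sides omit $\xi_0$ and impose only $\sum k\xi_k=0$. Since $\sum k^2P(k)=c(1+e^{2T})$, its covariance for $s\le s'$ is

$$\hat K=G(y)+G(z')-2p-c\Big[y\bar z\,\bar y'+\bar y\bar z\,\bar y'z'+\frac{y\bar z\,y'\bar z'+\bar yz\,\bar y'z'}{1+e^{2T}}\Big].$$

Put $D=1/(2\sinh^2T)$. The $s$-derivatives of $y\bar z$, $\bar yz$ and $\bar y\bar z$ are $D\sinh(T+s)$, $-D\sinh(T-s)$ and $-De^{-T}\sinh s$, respectively. Substituting gives, for $s<s'$,

$$\partial_s\partial_{s'}\hat K=cD\,\frac{\sinh(T+s)\sinh(T-s')}{\sinh2T},$$

and along the two edges of this triangle,

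$$\frac{d}{ds}\hat K(s,T)=-\frac{d}{ds}\hat K(-T,s)=\frac{cD}2\Big(1-\frac{\cosh s}{\cosh T}\Big).$$

The covariance of $\frac12\sqrt{cD}\,\big(\int_{-T}^sU-\int_s^TU\big)$ satisfies the same equations, so it differs from $\hat K$ by a constant. Hence the increments of $\hat Z$ are distributed as those of $\sqrt{cD}\int U$, and they are independent of $\hat Z(-T)+\hat Z(T)$.

By (2), $Z_0$ vanishes at both endpoints. The two omitted constraints therefore read $\xi_0^{\rm in}=-\hat Z(T)$ and $\xi_0^{\rm out}=-\hat Z(-T)$. Restoring them shifts the process by a constant and reweights its law by

$$\exp\big[-(\hat Z(T)^2+\hat Z(-T)^2)/2p\big].$$

By the independence just noted, the effect on the increments is the weight $\exp[-cD(\int U)^2/4p]$, as claimed. Convergence and the support follow from Theorem 1.

A maximum at a given interior $s$ requires $U(s)=0$, which has probability zero. Near either endpoint, the law of $U$ is absolutely continuous with respect to that of a Brownian motion started there. By symmetry and Blumenthal's zero–one law, the integral of Brownian motion takes both signs immediately. So the endpoints are not atoms either. ∎

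**Realizing a given law (proof of Theorem 4).** Keep the distribution (4), and use prescribed degrees with $\psi_{\rm out}=0$ and $\psi_{\rm in}=\psi=\sum_k\psi_ky^k\in\mathcal P$. Such sequences exist. Take $N_k=\lfloor NP(k)+\sqrt N\psi_k\rfloor$, and adjust $N_0,N_2,N_3$ by $O(\ell)$ to obtain $N$ nodes and $L$ stubs.

The kernel $\hat K-K$ is smooth. For interior $s$, the third derivative of $K(s,\cdot)$ therefore jumps at $s$ and nowhere else. It follows that ${\rm Var}(Z_0(y)-Z_0(y'))>0$ for distinct $y,y'$, unless $\{y,y'\}=\{0,1\}$. If $\psi(0)\ne0$, the two endpoints cannot tie. Applying [18, Lemma 2.6] on $[0,1)$ and on $(0,1]$ shows that $Z_0+\psi$ has a unique maximizer almost surely, so (3) holds.

Take distinct $x_1,\dots,x_n\in(0,1)$ and positive weights $\pi_i$ summing to 1. Consider

$$\Gamma(h)=\mathbb E\max_i\,(h_i+Z_0(x_i))-\sum_i\pi_ih_i .$$

This function is invariant under common shifts of the $h_i$, and it is at least $\max_ih_i-\sum_i\pi_ih_i$. It therefore attains a minimum. Ties have probability zero, so $\Gamma$ is differentiable. At the minimum, its vanishing gradient says that index $i$ attains the maximum with probability $\pi_i$.

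Fix this $h$. Take a function with triangular peaks of height $Q+h_i$ and width $1/Q$ at the $x_i$, and zero elsewhere. Approximate it within $1/Q$ by some $\psi\in\mathcal P$ with $\psi(0)\ne0$. Since $Z_0$ is continuous, the law of the maximizer of $Z_0+\psi$ tends to $\sum_i\pi_i\delta_{x_i}$ as $Q\to\infty$.

The map $1-G$ is a homeomorphism from $[0,1]$ onto $[0,1-p]$. So the limit laws of $n_{\rm r}$ obtained in this way are weakly dense among the probability measures on $[0,1-p]$. Choose a sequence of these constructions whose limit laws tend to $\mu$, and pass from one to the next sufficiently slowly as $N$ grows. The degree distributions still converge to (4), and the law of $n_{\rm r}$ converges to $\mu$. ∎
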